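# A Short Convergence Proof for the MZPRP Projection Method for Convex Constrained Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sulaiman, Awwal, Malik, Pakkaranang and Panyanak showed that the residual norms of their MZPRP projection method have lower limit zero, provided that the function is pseudomonotone and Lipschitz continuous and the problem has a solution. We give a shorter, self-contained proof that, under these assumptions, the residuals converge to zero. The main observation is that a rejected line search trial bounds the current residual by an inequality in which the norm of the search direction does not appear. As a result, the proof needs no upper bound on the directions, no boundedness of the iterates and no subsequences. Pseudomonotonicity has its standard meaning, which is the one used in the original proof. The definition displayed in the original article contains a misprint.

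**Keywords:** nonlinear equations; projection method; pseudomonotone function; line search; global convergence

**MSC:** 65K05; 90C52; 90C56

## 1. Introduction

Let $E\subset\mathbb R^n$ be non-empty, closed and convex, and let $\Omega:\mathbb R^n\to\mathbb R^n$ be continuous. This paper concerns the problem

$$\Omega(x)=0,\qquad x\in E. \tag{1}$$

Many Jacobian-free methods for (1) descend from the work of Solodov and Svaiter [1]. A line search finds a hyperplane that separates the iterate from the solutions, and a projection gives the next iterate. Sulaiman et al. [2] combined this scheme with a modification of the conjugate gradient direction of Zheng and Shi [3], obtaining the MZPRP method. Their main result [2, Theorem 1] states that $\liminf_k\|\Omega(x_k)\|=0$ when $\Omega$ is pseudomonotone and Lipschitz continuous and (1) is solvable.

Their proof begins with two estimates for the search direction $d_k$:

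$$\Omega(x_k)^Td_k\le -c_1\|\Omega(x_k)\|^2,\qquad \|d_k\|\le c_2\|\Omega(x_k)\|. \tag{2}$$

It then shows that the distance to a solution decreases, and bounds the iterates, directions, trial points and function values. A lower bound on the step size and an argument by contradiction complete it.

This route is standard. Unified analyses of such methods were given by Gonçalves and Menezes [4] and by Ou and Li [5]. The framework used by Jin et al. [6] takes (2) as its hypothesis on the directions. The shortest comparable proofs known to us are those of Hamiss et al. [7, Theorems 1 and 2], for a different direction and a truncated line search. They also rely on sufficient descent and on the boundedness of the directions. Kimiaei et al. [8] avoid bounding the raw directions by building an angle safeguard and a rescaling into their algorithm. For another method, Ibrahim et al. [9] proved convergence for pseudomonotone functions without Lipschitz continuity.

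We leave the MZPRP method unchanged and simplify its analysis. The contributions are as follows:

- One short lemma, which uses no property of $\Omega$, replaces the descent lemma, the direction bound and the step size lemma [2, Lemmas 1, 2 and 4]. All the boundedness arguments become unnecessary.
- For a solvable problem with pseudomonotone, Lipschitz continuous $\Omega$, we obtain $\lim_k\|\Omega(x_k)\|=0$ directly, together with an explicit bound on the number of iterations.
- A brief additional argument shows that the iterates converge to a solution, even if Lipschitz continuity is weakened to continuity.

The other ingredient, Lemma 2 below, is the classical distance estimate of [1], which also appears in [2, Lemma 3] and [7, Lemma 9]. We prove it in full. Examining the last rejected trial is the usual way to analyse backtracking, and relative error conditions such as (12) below are familiar from methods with inexact gradients [10]. The simplification comes from applying such a condition to the direction divided by its spectral parameter.

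Section 2 recalls the method and explains the idea. Section 3 contains the complete proof, Section 4 gives two applications, and Section 5 concludes.

## 2. Motivation and the MZPRP Method

The norm is Euclidean. The projection $P_E$ onto $E$ satisfies

$$\|P_E(x)-y\|\le\|x-y\|,\qquad x\in\mathbb R^n,\ y\in E. \tag{3}$$

Write $\Omega_k=\Omega(x_k)$ and $y_{k-1}=\Omega_k-\Omega_{k-1}$, and fix $\mu>1$. The direction of [2] is

$$d_0=-\Omega_0,\qquad d_k=-\theta_k\Omega_k+\beta_kd_{k-1}\quad(k\ge1), \tag{4}$$

where

$$\beta_k=\frac{\Omega_k^Ty_{k-1}}{\max\{\mu\|d_{k-1}\|\|y_{k-1}\|,\ \|\Omega_{k-1}\|^2\}},\qquad \theta_k=1+\frac{(\Omega_k^Ty_{k-1})^2}{\mu\|\Omega_k\|^2\|d_{k-1}\|\|y_{k-1}\|}. \tag{5}$$

We set $\theta_0=1$. When $y_{k-1}=0$, we give $\theta_k$ its limiting value $1$.

---

**Algorithm 1:** MZPRP [2].

**Input:** $x_0\in E$, $\ell\in(0,2)$, $\rho\in(0,1)$, $\sigma>0$, $\zeta>0$, $\mu>1$, $\epsilon\ge0$. Start with $k=0$.

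**Step 1:** Stop if $\|\Omega_k\|\le\epsilon$.

**Step 2:** Form $d_k$ from (4) and (5).

**Step 3:** Let $\alpha_k$ be the first $\alpha$ among $\zeta,\zeta\rho,\zeta\rho^2,\dots$ such that

$$-\Omega(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|\Omega(x_k+\alpha d_k)\|\|d_k\|^2, \tag{6}$$

and put $z_k=x_k+\alpha_kd_k$.

**Step 4:** Stop if $\Omega(z_k)=0$. Otherwise put

$$x_{k+1}=P_E\left(x_k-\ell\,\frac{\Omega(z_k)^T(x_k-z_k)}{\|\Omega(z_k)\|^2}\,\Omega(z_k)\right). \tag{7}$$

**Step 5:** Increase $k$ by one and return to Step 1.

---

We allow $\epsilon=0$ because statements about limits concern runs that never stop. A point $w=x_k+\alpha d_k$ with $\alpha>0$ is called *rejected* if (6) fails. Throughout,

$$\kappa=1-\frac1\mu>0,\qquad s_k=\|z_k-x_k\|=\alpha_k\|d_k\|.$$

The projection step forces $s_k\to0$, and the task is to deduce that $\Omega_k$ is small. The usual argument combines sufficient descent and a Lipschitz constant $L$ with the failure of (6) at the last rejected point $w$. It arrives at

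$$c_1\|\Omega_k\|^2\le\rho^{-1}\big(L+\sigma\|\Omega(w)\|\big)\|d_k\|\,s_k. \tag{8}$$

Much of the work in [2] goes into bounding the factors $\|\Omega(w)\|$ and $\|d_k\|$. We avoid both by first dividing the failed test by $\theta_k\|\Omega(w)\|$. The only property of $\theta_k$ that we then need is $\theta_k\ge1$.

## 3. Convergence Analysis

We use the hypotheses of [2]; see Remark 2 for the form of (A1).

**Assumption 1.**

*(A1) $\Omega$ is pseudomonotone: for all $x,y\in\mathbb R^n$,*

$$\Omega(y)^T(x-y)\ge0\ \Longrightarrow\ \Omega(x)^T(x-y)\ge0. \tag{9}$$

*(A2) For some $L>0$, $\|\Omega(x)-\Omega(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.*

*(A3) Problem (1) has a solution.*

The first lemma needs none of these hypotheses.

**Lemma 1.** *Each direction formed by Algorithm 1 satisfies*

$$\kappa\|\Omega_k\|\le\|d_k\|, \tag{10}$$

*and each rejected point $w=x_k+\alpha d_k$ satisfies*

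$$\big(\kappa-2\sigma\|w-x_k\|\big)\|\Omega_k\|<2\|\Omega(w)-\Omega_k\|. \tag{11}$$

**Proof of Lemma 1.** Put $p=-d_k/\theta_k$. If $k=0$ or $y_{k-1}=0$, then $p=\Omega_k$. Otherwise $p-\Omega_k=-\beta_kd_{k-1}/\theta_k$, where $\theta_k\ge1$ and, by Cauchy–Schwarz in (5), $|\beta_k|\le\|\Omega_k\|/(\mu\|d_{k-1}\|)$. In either case,

$$\|p-\Omega_k\|\le\|\Omega_k\|/\mu. \tag{12}$$

Thus $\kappa\|\Omega_k\|\le\|p\|\le2\|\Omega_k\|$, and (10) follows from $\|p\|\le\|d_k\|$.

Let $w$ be rejected, and put $r=\|w-x_k\|=\alpha\|d_k\|$ and $\delta=\|\Omega(w)-\Omega_k\|$. A zero of $\Omega$ passes the test (6), so the unit vector $u=\Omega(w)/\|\Omega(w)\|$ is defined. Dividing the failed test by $\theta_k\|\Omega(w)\|$ gives $u^Tp<\sigma r\|p\|\le2\sigma r\|\Omega_k\|$. Hence

$$\begin{aligned}\|\Omega_k\|-\delta\le\|\Omega(w)\|&=u^T(\Omega(w)-\Omega_k)+u^T(\Omega_k-p)+u^Tp\\&<\delta+\|\Omega_k\|/\mu+2\sigma r\|\Omega_k\|,\end{aligned}$$

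which rearranges to (11). □

**Remark 1.** Lemma 1 also shows, inductively, that the algorithm is well defined for continuous $\Omega$. After Step 1 we have $\Omega_k\ne0$, so $d_k\neq0$ by (10), as the next use of (5) requires. As $\alpha\to0$, the left side of (11) tends to $\kappa\|\Omega_k\|>0$ and the right side tends to $0$. Hence all small steps pass (6), and Step 3 terminates.

The second lemma is the classical distance estimate.

**Lemma 2.** *Assume (A1), and let $x^*$ solve (1). Each update (7) satisfies*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\ell(2-\ell)\sigma^2s_k^4. \tag{13}$$

**Proof of Lemma 2.** Put $v=\Omega(z_k)/\|\Omega(z_k)\|$ and $h=v^T(x_k-z_k)$. Then (6) gives $h\ge\sigma s_k^2$, and (7) reads $x_{k+1}=P_E(x_k-\ell hv)$. Since $\Omega(x^*)=0$, (9) gives $v^T(z_k-x^*)\ge0$, that is, $v^T(x_k-x^*)\ge h$. By (3),

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*-\ell hv\|^2\le\|x_k-x^*\|^2-\ell(2-\ell)h^2,$$

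and (13) follows. □

We can now prove [2, Theorem 1], with a limit in place of the lower limit.

**Theorem 1.** *Under Assumption 1, every infinite sequence $\{x_k\}$ produced by Algorithm 1 satisfies*

$$\lim_{k\to\infty}\|\Omega_k\|=0.$$

**Proof of Theorem 1.** Summing (13) gives $\sum_ks_k^4<\infty$, so $s_k\to0$. Consider any $k$ with $s_k\le\kappa\rho/(4\sigma)$, which includes all large $k$.

If $\alpha_k=\zeta$, then (10) gives $\kappa\|\Omega_k\|\le s_k/\zeta$. Otherwise the point $w_k=x_k+\rho^{-1}\alpha_kd_k$ was rejected. Since $\|w_k-x_k\|=s_k/\rho\le\kappa/(4\sigma)$, (11) and (A2) give

$$\kappa\|\Omega_k\|<4\|\Omega(w_k)-\Omega_k\|\le4Ls_k/\rho. \tag{14}$$

In both cases,

$$\|\Omega_k\|\le Cs_k,\qquad C=\frac1\kappa\max\left\{\frac1\zeta,\frac{4L}{\rho}\right\}. \tag{15}$$

Therefore $\|\Omega_k\|\to0$. □

**Remark 2.** Formula (13) of [2] displays the implication (9) in reverse. This is a misprint: the proof of Lemma 3 in [2] uses (9), and so does the statement there that monotone functions are pseudomonotone.

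The theorem is false with the reversed implication. Take $E=\mathbb R$, $\Omega(x)=-x$, $x_0=1$ and $\epsilon<1$. Then (A2) and (A3) hold, and so does the reversed implication, because $\Omega(y)(x-y)=\Omega(x)(x-y)+(x-y)^2$. If $x_k\ge1$, then (12) forces $d_k>0$, so $z_k>x_k$ and $x_{k+1}=x_k+\ell(z_k-x_k)>x_k$. The run never stops, and $|\Omega_k|\ge1$ for all $k$.

## 4. Applications

The following consequences are not needed for Theorem 1. The first makes it quantitative.

**Corollary 1.** *Let Assumption 1 hold, let $x^*$ solve (1), and let $\epsilon>0$. With $C$ as in (15), Algorithm 1 stops, in Step 1 or Step 4, after at most*

$$\frac{\|x_0-x^*\|^2}{\ell(2-\ell)\sigma^2}\left(\max\left\{\frac{4\sigma}{\kappa\rho},\frac C\epsilon\right\}\right)^4$$

*updates (7).*

**Proof of Corollary 1.** At each update $\|\Omega_k\|>\epsilon$. Either $s_k>\kappa\rho/(4\sigma)$, or (15) applies and $s_k>\epsilon/C$. By (13), the sum of $s_k^4$ over all updates is at most $\|x_0-x^*\|^2/(\ell(2-\ell)\sigma^2)$. The bound follows. □

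The second removes (A2). Results of this kind are known for related methods [1,6,9], and the final step of the proof is the standard one from [1].

**Corollary 2.** *Let $\Omega$ be continuous, and assume (A1) and (A3). Then every infinite sequence $\{x_k\}$ produced by Algorithm 1 converges to a solution of (1).*

**Proof of Corollary 2.** By (13), $\{x_k\}$ is bounded and $s_k\to0$. The points $w_k=x_k+\rho^{-1}\alpha_kd_k$ therefore satisfy $\|w_k-x_k\|\to0$. Since $\Omega$ is uniformly continuous on bounded sets, $\delta_k=\|\Omega(w_k)-\Omega_k\|\to0$.

The proof of Theorem 1 used (A2) only in the last inequality of (14). It thus still gives $\kappa\|\Omega_k\|\le\max\{s_k/\zeta,\,4\delta_k\}$ for large $k$, so $\Omega_k\to0$.

Let $\bar x$ be a cluster point of $\{x_k\}$. It solves (1), because $E$ is closed and $\Omega$ is continuous. By (13) with $x^*=\bar x$, the sequence $\|x_k-\bar x\|$ is non-increasing. It has a subsequence tending to zero, so $x_k\to\bar x$. □

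## 5. Conclusions

For solvable problems with a pseudomonotone, Lipschitz continuous function, the convergence of the MZPRP method follows from two facts. The projection makes the trial steps tend to zero, and a short trial step implies a small residual. The second fact needs no upper bound on the spectral parameter or on the direction. Formulas (4) and (5) enter only through $\theta_k\ge1$ and (12), so the same proof covers every direction $d_k=-\theta_k(\Omega_k+e_k)$ with $\theta_k\ge1$ and $\|e_k\|\le\|\Omega_k\|/\mu$.
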